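\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\hm}{\widehat{\mu}}

\begin{document}

\title{THE GENERALIZED JOIN THE SHORTEST ORBIT QUEUE SYSTEM: A SHORT PROOF OF THE EXACT TAIL ASYMPTOTICS IN THE STRONGLY POOLED CASE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a single server retrial system with two orbits, two dedicated arrival streams, and a smart stream whose blocked jobs join the shorter orbit. A theorem of Dimitriou states that, if the total load $\rho<1$ exceeds both dedicated loads and the orbits are strongly pooled, then the stationary probabilities decay exactly geometrically in the minimum orbit length, with rate $\rho^2$ and an explicit profile in the difference of the orbit lengths. We give a short and self-contained proof under the same assumptions. It uses only Foster's criterion with its moment bound, the contraction principle, and the convergence theorem for countable Markov chains. Under these assumptions it also yields the exact asymptotics of the marginal distribution of the minimum orbit length.
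\end{abstract}

\noindent\textbf{\textit{Keywords---}} Join the shortest orbit queue; Retrials; Exact tail asymptotics.

\section{Introduction}
This work concerns the stationary tail of the \textit{generalized join the shortest orbit queue} (GJSOQ) system, introduced by Dimitriou \cite{dim}. A server with no waiting room receives three Poisson streams. Blocked jobs of the two \textit{dedicated} streams wait in their own orbits, blocked jobs of the \textit{smart} stream choose the shorter orbit, and each orbit retries at its own constant rate. The main result of \cite{dim}, Theorem 4.1 there and here, gives the exact decay of the stationary probabilities as the shorter orbit grows. It assumes that the total load is below one and exceeds both dedicated loads, and that the smart traffic is large enough to pool the orbits. Our aim is to prove this theorem directly from the equilibrium equations.

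\subsection{Related work}
For the join the shortest queue model without retrials, exact geometric decay goes back to Kingman \cite{king} for two identical servers. Unequal servers were treated in \cite{taka}, and more than two queues in \cite{ksm}. For the two-queue model with dedicated streams, Foley and McDonald \cite{foley} used a change of measure and Markov additive processes, Kurkova and Suhov \cite{kurk} used complex analysis, and Li, Miyazawa and Zhao \cite{lmz} used a quasi-birth-death (QBD) formulation. Miyazawa \cite{miya} found the weak decay rates without the pooling assumption. With retrials, the two-orbit model without smart jobs was studied in \cite{song}, and the symmetric model without dedicated jobs in \cite{dimsym}.

The only earlier proof of Theorem \ref{decay} that we know is the one in \cite{dim}. It follows \cite{lmz}, takes the minimum orbit length as the level of a QBD process, and has three parts. The first is a general decay theorem for QBD processes with infinitely many phases \cite{taka,mz,lmz}. The second is the construction of left and right invariant vectors of an infinite matrix depending on a parameter. This involves solving an equation with two radicals and examining four choices of roots. The third is the convergence of a weighted sum of boundary probabilities, for which \cite{dim} refers to \cite[Proposition 1]{foley}, a result on the model without retrials. A boundary sum of this kind also accounts for much of the work in \cite{ksm}.

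\subsection{Contribution}
\paragraph{Fundamental contribution}
We take the \textit{total} orbit length $n$ as the level and multiply the probabilities of level $n$ by $\rho^{-n}$. We show that, up to a summable error, each rescaled level is the preceding one multiplied by a fixed \textit{stochastic} matrix (Lemma \ref{step}). The theorem then follows from the ordinary convergence theorem for Markov chains. No QBD decay theorem or renewal theorem is needed, and no equation for the decay rate is solved. The limiting profile is read off from detailed balance in a birth-death chain. The boundary sum is bounded for the retrial model itself, by a Lyapunov function that is a sum of two exponentials (Lemma \ref{stab}). Under the assumptions of the theorem, we also obtain the marginal asymptotics of the minimum, whose verification was left open in \cite{dim} (Corollary \ref{corol}).

\paragraph{Ideas taken from earlier work}
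The censoring on the busy states is that of \cite{dim}; see also \cite{song}. The rescaling by $\rho^{-n}$, the description by the total and the difference of the queue lengths, and the use of a drift inequality for the boundary sum belong to the approach of \cite{foley}. Balancing flows between levels of constant total is a classical device for shortest queue models; see \cite{halfin,dimsym}. Equation \eqref{fix} is a rescaled form of Neuts' equation for the rate matrix \cite{neuts}, and \eqref{fact} is a form of the factorization associated with it. What we add is the way these ideas are combined, through Lemmas \ref{stab} and \ref{step}, so that the general theory can be dropped.

Section \ref{model} describes the model, and Section \ref{stabo} deals with stability and the boundary sum. The main results are stated in Section \ref{main} and proved in Section \ref{prmain}. The two lemmas are proved in the appendices.

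\section{System model}\label{model}
Smart jobs arrive at rate $\lambda_0>0$, and jobs dedicated to orbit $k=1,2$ at rate $\lambda_k\geq0$, in independent Poisson streams. Put $\lambda=\lambda_0+\lambda_1+\lambda_2$. Service times are exponential with rate $\mu>0$. A job that finds the server busy goes to its own orbit if it is dedicated, and to the shorter orbit if it is smart, ties being broken by a fair coin. When orbit $k$ is nonempty, it retries at rate $\alpha_k>0$, and a retrial succeeds if the server is idle.

Let $N_1,N_2$ be the orbit lengths, and let $C=1$ if the server is busy and $C=0$ otherwise. Then $X=(N_1,N_2,C)$ is an irreducible Markov process with bounded rates. Set $a_{i,j}=\alpha_1 1_{\{i>0\}}+\alpha_2 1_{\{j>0\}}$, and let $H(l)$ equal $1$, $\frac12$, $0$ for $l>0$, $l=0$, $l<0$, respectively. The equilibrium equations for $p_{i,j}(k)=\mathbb{P}(X=(i,j,k))$, $i,j\geq 0$, read
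\begin{align}
(\lambda+a_{i,j})p_{i,j}(0)={}&\mu p_{i,j}(1),\label{e1}\\
(\lambda+\mu)p_{i,j}(1)={}&\lambda p_{i,j}(0)+\alpha_1p_{i+1,j}(0)+\alpha_2p_{i,j+1}(0)\nonumber\\
&+[\lambda_1+\lambda_0H(j-i+1)]p_{i-1,j}(1)\nonumber\\
&+[\lambda_2+\lambda_0H(i-j+1)]p_{i,j-1}(1),\label{e2}
\end{align}
where terms with a negative index vanish. With $\sigma=\lambda+\alpha_1+\alpha_2$, define
\[
\hl_k=\sigma\lambda_k,\quad \hl=\sigma\lambda,\quad \hm_k=\mu\alpha_k,\quad \hm=\hm_1+\hm_2,\quad
\rho_k=\frac{\hl_k}{\hm_k},\quad \rho=\frac{\hl}{\hm}.
\]

Substitute \eqref{e1} in \eqref{e2} and multiply by $\sigma$. The resulting equations for $p_{i,j}(1)$ are the balance equations of an irreducible continuous time chain on $\mathbb{N}_0^2$, the \textit{censored chain}, which jumps from $(i,j)$ to
\[
\begin{array}{ll}
(i+1,j)\text{ at rate }\hl_1+\hl_0H(j-i),\quad&(i-1,j)\text{ at rate }d_1=\dfrac{\sigma\hm_1 1_{\{i>0\}}}{\lambda+a_{i,j}},\\[3mm]
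(i,j+1)\text{ at rate }\hl_2+\hl_0H(i-j),&(i,j-1)\text{ at rate }d_2=\dfrac{\sigma\hm_2 1_{\{j>0\}}}{\lambda+a_{i,j}}.
\end{array}
\]
Its total arrival rate is $\hl$ in every state. Its departure rates satisfy
\begin{equation}\label{rates}
d_k=\hm_k\text{ if }i,j>0,\qquad d_k\geq\hm_k\text{ if orbit $k$ is nonempty},\qquad d_1+d_2\leq\hm.
\end{equation}
The last inequality holds because $d_1+d_2=\sigma\mu a_{i,j}/(\lambda+a_{i,j})$ increases with $a_{i,j}$.

\section{On the stability condition}\label{stabo}
Equation \eqref{e1} gives $p_{i,j}(0)\leq(\mu/\lambda)p_{i,j}(1)$. Hence \eqref{e1}--\eqref{e2} have a positive summable solution exactly when the balance equations of the censored chain do. Since all rates are bounded, $X$ is positive recurrent if and only if the censored chain is. In that case, $p_{i,j}(1)$ is proportional to the stationary distribution of the censored chain.

\begin{lemma}\label{stab}
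If $\max\{\rho_1,\rho_2\}<\rho<1$, then $X$ is positive recurrent and $\sum_{i,j}\rho^{-\max\{i,j\}}p_{i,j}(1)<\infty$. In particular,
\begin{equation}\label{bound}
\sum_{n\geq1}b_n<\infty,\qquad\text{where }b_n=\rho^{-n}\big(p_{n,0}(1)+p_{0,n}(1)\big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app1}.
\end{proof}

\section{Main results}\label{main}
For $m\geq0$ and $l\in\mathbb{Z}$, consider the stationary probabilities
\[
\pi_{m,l}(k)=\mathbb{P}(\min\{N_1,N_2\}=m,\ N_2-N_1=l,\ C=k),
\]
and set $\gamma_1=\hm_1\rho^2+\hl_2$, $\gamma_2=\hm_2\rho^2+\hl_1$. As in \cite{lmz,dim}, the orbits are called \textit{strongly balanced} if the limits $x_l$ below satisfy $\rho^{-2|l|}x_l\to0$ as $|l|\to\infty$.

\begin{theorem}[{\cite[Theorem 4.1]{dim}}]\label{decay}
Assume that $\max\{\rho_1,\rho_2\}<\rho<1$ and that the strong pooling condition $\hl_0>|\gamma_1-\gamma_2|$ holds. Then there is a constant $x_0\in(0,\infty)$ such that, for every $l\in\mathbb{Z}$,
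\begin{equation}\label{limit}
\lim_{m\to\infty}\rho^{-2m}\pi_{m,l}(1)=x_l:=x_0\,\rho^{|l|}\varphi_l,
\end{equation}
where $\varphi_0=1$ and, for $l\geq1$,
\begin{equation}\label{phi}
\varphi_l=\frac{\gamma_1+\hl_0/2}{\gamma_1}\left(\frac{\gamma_1}{\gamma_2+\hl_0}\right)^{l},\qquad
\varphi_{-l}=\frac{\gamma_2+\hl_0/2}{\gamma_2}\left(\frac{\gamma_2}{\gamma_1+\hl_0}\right)^{l}.
\end{equation}
Strong balance holds if and only if $\gamma_1<\rho(\gamma_2+\hl_0)$ and $\gamma_2<\rho(\gamma_1+\hl_0)$.
\end{theorem}

\begin{corollary}\label{corol}
Under the assumptions of Theorem \ref{decay}, $\rho^{-2m}\pi_{m,l}(0)\to(\mu/\sigma)x_l$ for every $l\in\mathbb{Z}$, and
\begin{equation}\label{marg}
\lim_{m\to\infty}\rho^{-2m}\,\mathbb{P}(\min\{N_1,N_2\}=m)=\Big(1+\frac{\mu}{\sigma}\Big)\sum_{l\in\mathbb{Z}}x_l\in(0,\infty).
\end{equation}
\end{corollary}

\begin{remark}
The first assertion of Corollary \ref{corol} is Corollary 1 of \cite{dim}. With the normalization $\sigma+\mu=1$ used there, $1+\mu/\sigma=1/(1-\mu)$, and \eqref{marg} is the formula anticipated in the remark following that corollary.
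\end{remark}

\section{Proofs of main results}\label{prmain}
Vectors are row vectors indexed by $\mathbb{Z}$, with norm $\|v\|=\sum_l|v(l)|$. Thus $\|vM\|\leq\|v\|$ for every stochastic matrix $M$. We call $M$ \textit{odd} if $M(l,l')=0$ whenever $l-l'$ is even. The next lemma reduces a second order recursion to a first order one.

\begin{lemma}\label{step}
Let $0<\rho<1$, and let $U,D$ be odd stochastic matrices. There is an odd stochastic matrix $S$ such that
\begin{equation}\label{fix}
(1+\rho)S=U+\rho S^2D.
\end{equation}
Moreover, let $(w_n)_{n\geq0}$ be vectors with $\sup_n\|w_n\|<\infty$, and put
\begin{equation}\label{err}
e_n=(1+\rho)w_n-w_{n-1}U-\rho\,w_{n+1}D,\qquad n\geq1.
\end{equation}
Then $\sum_{n\geq1}\|w_n-w_{n-1}S\|\leq(1-\rho)^{-1}\sum_{n\geq1}\|e_n\|$.
\end{lemma}
\begin{proof}
See Appendix \ref{app2}.
\end{proof}

\subsection{Proof of Theorem \ref{decay}}
\paragraph{Step 1: The level equations.}
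For $i,j\geq0$, put
\[
w_{i+j}(j-i)=\rho^{-(i+j)}p_{i,j}(1),
\]
and let all other entries of the vectors $w_n$ be zero. The effect on the difference $l=j-i$ of an arrival, and of a departure from a state off the axes, is described by the odd stochastic matrices with entries
\begin{align*}
U(l,l+1)&=\frac{\hl_2+\hl_0H(-l)}{\hl},& U(l,l-1)&=\frac{\hl_1+\hl_0H(l)}{\hl},\\
D(l,l+1)&=\hm_1/\hm,& D(l,l-1)&=\hm_2/\hm.
\end{align*}
Level $n\geq1$ meets the axes at $(0,n)$ and $(n,0)$, that is, at $l=\pm n$. Let $D_n$ be the matrix $D$ with the numerators $\hm_1,\hm_2$ in these two rows replaced by the actual rates $d_1,d_2$. By \eqref{rates}, $D_n$ is substochastic. Let $\Delta_n$ be the diagonal matrix of its row sums.

Divide by $\hm\rho^n$ the balance equations of the censored chain at level $n\geq1$, and also the equality of the flows between levels $n-1$ and $n$. This gives, respectively,
\begin{equation}\label{level}
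w_n(\rho I+\Delta_n)=w_{n-1}U+\rho\,w_{n+1}D_{n+1},\qquad \|w_{n-1}\|=\|w_n\Delta_n\|.
\end{equation}
The diagonal entries of $\Delta_n$ lie in $[0,1]$ and equal $1$ for $l\neq\pm n$, while $w_n(n)+w_n(-n)=b_n$. So the second equation yields $0\leq\|w_n\|-\|w_{n-1}\|\leq b_n$. Since $\|w_0\|=p_{0,0}(1)>0$, it follows from \eqref{bound} that
\begin{equation}\label{mass}
\|w_n\|\uparrow c\quad\text{for some }c\in(0,\infty).
\end{equation}
By the first equation, the errors \eqref{err} are
\[
e_n=w_n(I-\Delta_n)+\rho\,w_{n+1}(D_{n+1}-D),\qquad\text{so that}\quad\|e_n\|\leq b_n+2b_{n+1}.
\]
Let $S$ be given by Lemma \ref{step}, and put $\delta_0=w_0$ and $\delta_n=w_n-w_{n-1}S$ for $n\geq1$. Then
\begin{equation}\label{repr}
w_n=\sum_{k=0}^n\delta_kS^{n-k},\qquad \sum_{k\geq0}\|\delta_k\|<\infty,\qquad \sum_{k\geq0}\sum_{l\in\mathbb{Z}}\delta_k(l)=c.
\end{equation}
Indeed, the first sum telescopes, and the second is finite by Lemma \ref{step} and \eqref{bound}. The third relation follows by summing the entries in the first and using \eqref{mass}.

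\paragraph{Step 2: The stationary distribution of $S$.}
The matrix $B=(U+\rho D)/(1+\rho)$ defines a birth-death chain on $\mathbb{Z}$. Up to the common factor $1/(\hl(1+\rho))$, its probabilities of moving up and down from $l$ are $\gamma_1+\hl_0H(-l)$ and $\gamma_2+\hl_0H(l)$. The vector $\varphi$ in \eqref{phi} is the solution, with $\varphi_0=1$, of the detailed balance equations
\[
\varphi_l\,[\gamma_1+\hl_0H(-l)]=\varphi_{l+1}\,[\gamma_2+\hl_0H(l+1)],\qquad l\in\mathbb{Z}.
\]
Hence $\varphi B=\varphi$. The condition $\hl_0>|\gamma_1-\gamma_2|$ says precisely that $\|\varphi\|<\infty$. We may therefore apply Lemma \ref{step} to the constant sequence $\varphi,\varphi,\ldots$, whose errors \eqref{err} vanish. This gives $\varphi S=\varphi$.

Thus $S$ has the strictly positive stationary distribution $\varphi/\|\varphi\|$, so all its states are recurrent. By \eqref{fix}, $S\geq U/(1+\rho)$ entrywise. As $\hl_0>0$, every state leads to $0$, and $S^2(0,0)>0$. Hence $S$ is irreducible and positive recurrent and, being odd, has period $2$. The convergence theorem for such chains \cite[Section 1.8]{norris} states that
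\begin{equation}\label{erg}
S^t(l',l)\to\frac{2\varphi_l}{\|\varphi\|}\qquad\text{as }t\to\infty\text{ with }t\equiv l-l'\pmod2.
\end{equation}

\paragraph{Step 3: Passage to the limit.}
Fix $l$, and let $n\to\infty$ with $n\equiv l\pmod 2$. The vector $\delta_k$ is supported on the integers $l'\equiv k$, and for these $n-k\equiv l-l'$. By \eqref{repr}, \eqref{erg} and dominated convergence, with majorant $|\delta_k(l')|$,
\[
w_n(l)=\sum_{k=0}^n\sum_{l'}\delta_k(l')S^{n-k}(l',l)\longrightarrow x_0\varphi_l,\qquad x_0:=\frac{2c}{\|\varphi\|}\in(0,\infty).
\]
A state with minimum $m$ and difference $l$ has total $2m+|l|$, so
\begin{equation}\label{back}
\rho^{-2m}\pi_{m,l}(1)=\rho^{|l|}\,w_{2m+|l|}(l),
\end{equation}
and \eqref{limit} follows. Finally, the positive sequence $\rho^{-2|l|}x_l$ is geometric in $|l|$, with ratio $\gamma_1/(\rho(\gamma_2+\hl_0))$ for $l\geq1$ and ratio $\gamma_2/(\rho(\gamma_1+\hl_0))$ for $l\leq-1$. It tends to zero in both directions if and only if both ratios are less than one. \qed

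\subsection{Proof of Corollary \ref{corol}}
For $m\geq1$, equation \eqref{e1} reads $\pi_{m,l}(0)=(\mu/\sigma)\pi_{m,l}(1)$, which gives the first assertion. By \eqref{mass} and \eqref{back}, $\rho^{-2m}\pi_{m,l}(1)\leq c\rho^{|l|}$ for all $m$ and $l$. So \eqref{limit} may be summed over $l$ by dominated convergence, and \eqref{marg} follows. \qed

\section{Conclusion and future work}
The assumptions of Theorem \ref{decay} enter the proof at separate places. The inequality $\rho<1$ makes \eqref{fix} a contraction. Together with $\max\{\rho_1,\rho_2\}<\rho$, it makes the effect of the axes summable. Strong pooling is used only to make $\varphi$ summable. As in \cite{dim}, the constant $x_0$ depends on the boundary probabilities and is not found in closed form. The exact asymptotics when strong pooling fails, or when a dedicated load is at least $\rho$, are not addressed here.

\appendix
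\section{Proof of Lemma \ref{stab}}\label{app1}
We use Foster's criterion with its moment bound, in the following form (\cite[Theorems 11.3.4 and 14.3.7]{mt}, applied after uniformization). Let $L$ be the generator of an irreducible countable chain with bounded rates. Let $V,f\geq0$ be finite functions, with $\{f\leq r\}$ finite for every $r$. If $LV\leq\eta(A-f)$ for some constants $\eta,A>0$, then the chain is positive recurrent and the stationary mean of $f$ is at most $A$.

Let $L$ be the generator of the censored chain, and take
\[
f(i,j)=\rho^{-\max\{i,j\}},\qquad g(i,j)=\rho^{-(i+j)/2}.
\]
If $i>j$, only the jumps of the first coordinate change $f$. So, by \eqref{rates},
\[
Lf=(\rho^{-1}-1)(\hl_1-\rho d_1)f\leq-(\rho^{-1}-1)\,\hm_1(\rho-\rho_1)f.
\]
The case $j>i$ is symmetric. If $i,j>0$, then
\[
Lg=\big[\hl(\rho^{-1/2}-1)+\hm(\rho^{1/2}-1)\big]g=-\hm(1-\sqrt{\rho})^2g.
\]
Hence there is an $\epsilon>0$ such that $Lf\leq-\epsilon f$ off the diagonal and $Lg\leq-\epsilon g$ off the axes.

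Only arrivals increase $f$ or $g$, and they do so by a factor of at most $1/\rho$. Since $\hl/\rho=\hm$, we have $Lf\leq\hm f$ and $Lg\leq\hm g$ in every state. Now $f=g$ on the diagonal, and $g=\sqrt f$ on the axes. Therefore, with $K=1+\hm/\epsilon$, the inequalities
\[
Lf\leq\epsilon(Kg-f),\qquad Lg\leq\epsilon(K\sqrt f-g)
\]
hold everywhere. For $V=f+Kg$ they give
\[
LV\leq\epsilon(K^2\sqrt f-f)\leq\frac{\epsilon}{2}(K^4-f).
\]
So the censored chain is positive recurrent, and $f$ has a finite stationary mean. The lemma follows by the first paragraph of Section \ref{stabo}. \qed

\section{Proof of Lemma \ref{step}}\label{app2}
The odd stochastic matrices form a complete metric space under the submultiplicative norm $\|M\|=\sup_l\sum_{l'}|M(l,l')|$. The map
\[
S\mapsto\frac{U+\rho S^2D}{1+\rho}
\]
sends this space into itself. Since $S^2-T^2=S(S-T)+(S-T)T$, its Lipschitz constant is at most $2\rho/(1+\rho)<1$. By the contraction principle it has a fixed point $S$, which proves \eqref{fix}.

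Put $\delta_n=w_n-w_{n-1}S$ for $n\geq1$. By \eqref{fix} and \eqref{err},
\begin{equation}\label{fact}
(1+\rho)\delta_n=e_n+\rho(w_{n+1}-w_{n-1}S^2)D=e_n+\rho(\delta_{n+1}+\delta_nS)D.
\end{equation}
Taking norms and subtracting $\rho\|\delta_n\|$ from both sides, we get
\[
\|\delta_n\|\leq\|e_n\|+\rho\|\delta_{n+1}\|.
\]
The sequence $\|\delta_n\|$ is bounded, so iteration gives $\|\delta_n\|\leq\sum_{k\geq0}\rho^k\|e_{n+k}\|$. Summing over $n\geq1$ completes the proof. \qed

\end{document}
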